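# The Limits of Truthful Ranking-Error Metrics: An Impossibility Theorem for Risk Aversion and a Characterization of AUC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fragility Index (FI), buffered AUC and related metrics judge a classifier by the distribution of its pairwise ranking errors, measured as differences of predicted probabilities. Their purpose is to penalize confident mistakes that AUC ignores. We ask whether such a metric can be *truthful*, meaning that it never prefers another classifier to the true posterior. We prove two theorems for fixed, known class proportions, without restricting the functional form of the metric. First, for any number of classes, a truthful metric that is risk-averse and continuous on calibrated classifiers gives all calibrated classifiers the same value, from the perfect one to the uninformative one. Second, for two classes, if risk aversion is weakened to monotonicity, then on calibrated classifiers the metric is a function of AUC. Both theorems follow from explicit finite chains of classifiers whose construction needs no continuity. The obstacle is not a lack of information: given the class proportions, FI as a function of its target determines the score distribution of a nondegenerate calibrated binary classifier, up to one reflection. Measuring errors in log-odds removes the obstacle.

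## 1. Introduction

AUC records how often a negative case is scored above a positive one, but not by how much. A growing literature therefore evaluates classifiers through the size of the ranking error $\varepsilon(p)=p(x^-)-p(x^+)$. Norton and Uryasev (2019) use its buffered probability of exceedance. Yang et al. (2023) and Cui et al. (2025) use the Fragility Index, which under Kullback–Leibler (KL) divergence is

$$\mathrm{FI}(p;\tau)=\inf\{k>0:\ k\ln \mathbb E\, e^{\varepsilon(p)/k}\le\tau\}.\tag{1}$$

Cui et al. extend FI to several classes and propose it for model selection when confident mistakes are costly.

Their work raises two questions. The first is whether a lower FI means better decisions. They give a stochastic dominance condition under which FI and operational cost improve together. The second is whether FI is compatible with calibration. They observe that shrinking calibrated probabilities toward $1/2$ lowers $\mathrm{FI}(\cdot\,;0)$, and read this as a preference for caution. However, FI can also reward overconfidence.

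**Example 1.** Eight patients form three groups. The first has two healthy patients, the second has one healthy and one ill, and the third has one healthy and three ill. A manual review costs 1, a false positive costs 5, and a false negative costs 20. Each patient receives the action that is cheapest according to the reported probability.

| Classifier | Reported probabilities | AUC | $\mathrm{FI}(\cdot\,;0)$ | Cost per patient |
|---|---|---|---|---|
| True posterior | $0,\ 0.5,\ 0.75$ | $13/16$ | $0.102$ | $0.75$ |
| Overconfident | $0,\ 0.99,\ 1$ | $13/16$ | $0.004$ | $1.25$ |

The second classifier declares two healthy patients ill with confidence at least $0.99$. FI rates it about 25 times less fragile than the truth.

One might hope to repair this with another target, divergence or risk measure, or with a combination of several. This paper shows that no such repair works. The requirement we impose is minimal. The posterior leads to optimal actions in every decision problem, so a metric meant to track decision quality should never rank it below a competitor.

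### 1.1. Contributions

- *An impossibility theorem.* For any number of classes, a continuous, risk-averse and truthful ranking-error metric is constant on calibrated classifiers (Theorem 1). In the proof, we pass from a nearly perfect classifier to a nearly useless one in finitely many steps. Each step is either a recalibration or a change accepted by every risk-averse metric.

- *A characterization of AUC.* For two classes, a continuous, monotone and truthful ranking-error metric is a function of AUC on calibrated classifiers (Theorem 2). Such a metric cannot use error severity to separate two calibrated classifiers with equal AUC. This remains true after any bounded smooth rescaling of the probabilities.

- *What can be retained.* For calibrated binary classifiers, FI across targets essentially identifies the score distribution, and $\mathrm{FI}(\cdot\,;0)$ never exceeds $1/4$ (Proposition 1). On the log-odds scale, a version of FI is risk-averse, truthful and informative (Proposition 2).

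The results concern metrics that depend only on the laws of the ranking errors. This includes the KL-based FI reported by Cui et al. It does not include their Wasserstein FI, which also depends on the feature geometry, or their loss-based training objective.

### 1.2. Notations

Let $\Delta$ be the probability simplex in $\mathbb R^C$, with vertices $\mathbf e_1,\dots,\mathbf e_C$ and $C\ge2$. The vector $q\in\Delta$ of class proportions is fixed and has positive entries. The set $\mathcal M_q$ consists of the distributions on $\Delta$ with mean $q$, under the topology of weak convergence. For $C=2$ we identify a probability vector with its positive-class entry. We write $(t)_+=\max\{t,0\}$. All proofs are in the appendix.

## 2. Related Literature

### 2.1. Risk-Aware Ranking Metrics

FI applies robust satisficing (Long et al. 2023) to the ranking error. At $\tau=0$ it is the riskiness index of Aumann and Serrano (2008) for the gamble $-\varepsilon$. Norton and Uryasev (2019), Yang et al. (2023) and Cui et al. (2025) each construct a particular metric and derive its properties. We start from the properties and determine which metrics can have them.

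### 2.2. Proper Scoring and Bipartite Ranking

Truthfulness is the weak form of propriety for scoring rules (Gneiting and Raftery 2007). Winkler and Murphy (1970) showed that a nonlinear utility distorts the reports elicited by a given scoring rule. The posterior maximizes population AUC (Clémençon et al. 2008), and Byrne (2016) and Prati and Johari (2026) examine the propriety of empirical AUC. Theorem 2 is a converse to the population statement.

The closest results we know are those of Menon and Williamson (2016) and Uematsu and Lee (2017). They study the minimizers of an expected pairwise loss $\mathbb E\phi(\varepsilon)$ and identify the special role of the log-odds scale. Their analysis rests on optimality conditions for an expectation. Our metrics need not be expectations or differentiable, so we work directly with stochastic orders.

Two auxiliary arguments are borrowed. Proposition 2 adapts known facts about the exponential ranking loss (Freund et al. 2003, Rudin and Schapire 2009, Agarwal 2014). Proposition 1(a) parallels the recovery of an entire function from the moduli of the function and its derivative (McDonald 2004).

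## 3. Ranking-Error Metrics and Truthfulness

### 3.1. Definitions

A *problem* is a joint distribution of features $x$ and a label $y\in\{1,\dots,C\}$ with class proportions $q$. A *classifier* is a measurable map $p$ from features to $\Delta$. The *posterior* is $\eta_i(x)=\mathbb P(y=i\mid x)$. Following Cui et al. (2025), the one-versus-one ranking errors are

$$\varepsilon_{i|j}(p)=p_i(x^j)-p_i(x^i),\qquad i\ne j,$$

where $x^i$ and $x^j$ are independent draws from classes $i$ and $j$. For $C=2$, both have the law of $\varepsilon(p)$.

A *ranking-error metric* $T$ assigns a value in $[-\infty,\infty]$ to the tuple of laws of the $\varepsilon_{i|j}(p)$. Smaller values are better, and $T$ may depend on $q$.

Write $p\preceq_{\rm st}p'$ if $\mathbb E\phi(\varepsilon_{i|j}(p))\le\mathbb E\phi(\varepsilon_{i|j}(p'))$ for all $i\neq j$ and all nondecreasing $\phi$. Write $p\preceq_{\rm icx}p'$ if this holds for all nondecreasing convex $\phi$. The two classifiers may belong to different problems. They can always be placed in one problem by drawing their features independently given the label.

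**Definition 1.** A metric $T$ is

- *monotone* if $p\preceq_{\rm st}p'$ implies $T(p)\le T(p')$;
- *risk-averse* if $p\preceq_{\rm icx}p'$ implies $T(p)\le T(p')$;
- *truthful* if $T(\eta)\le T(p)$ for every problem and every classifier $p$ of that problem.

Risk aversion implies monotonicity. Risk-averse metrics include FI at any target, conditional value-at-risk, and one minus buffered AUC, which is $\inf_{a\ge0}\mathbb E(a\varepsilon+1)_+$. They also include FI under other $\phi$-divergences, by the dual formula of Ben-Tal and Teboulle (2007). Nondecreasing aggregates over targets or class pairs remain risk-averse. So do one-versus-all versions, because their error laws are fixed mixtures of the one-versus-one laws.

For two classes, let $\mathrm{AUC}(p)=\mathbb P(\varepsilon<0)+\frac12\mathbb P(\varepsilon=0)$. The metric $1-\mathrm{AUC}$ is monotone and truthful.

The *recalibration* of $p$ is $\bar p_i=\mathbb P(y=i\mid p(x))$, and $p$ is *calibrated* if $\bar p=p$. Treating $p(x)$ as the feature shows that every truthful metric satisfies

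$$T(\bar p)\le T(p).\tag{2}$$

If $p$ is calibrated and $p(x)$ has law $\mu$, then $\mu\in\mathcal M_q$, and the law of $p(x)$ in class $i$ is $z_i\,\mu(dz)/q_i$. Hence $T(p)$ depends only on $\mu$, and we denote it by $T(\mu)$. Every $\mu\in\mathcal M_q$ arises from its *canonical problem*, in which the feature is $z\sim\mu$ and $\mathbb P(y=i\mid z)=z_i$. The perfect classifier has law $\sum_iq_i\delta_{\mathbf e_i}$, and the uninformative classifier has law $\delta_q$.

Throughout, *continuity* of $T$ refers only to the map $\mu\mapsto T(\mu)$ on $\mathcal M_q$. AUC is continuous in this sense.

### 3.2. Chains of Improvements

**Definition 2.** Let $\preceq$ be either order. A *$\preceq$-chain* is a finite sequence of classifiers $\eta_0,p_1,\eta_1,\dots,p_n,\eta_n$ in which $\eta_0$ is calibrated and

$$p_k\preceq\eta_{k-1},\qquad \eta_k=\bar p_k,\qquad k=1,\dots,n.$$

For $\mu,\mu'\in\mathcal M_q$, we call $\mu'$ *$\preceq$-reachable* from $\mu$ if there are chains in which the laws of $\eta_0$ and $\eta_n$ are arbitrarily close to $\mu$ and $\mu'$, respectively.

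A chain describes a decision maker who repeatedly adopts a model with smaller ranking errors and then recalibrates it.

**Lemma 1.** *Let $T$ be truthful and respect $\preceq$. Then $T(\eta_n)\le T(\eta_0)$ along every $\preceq$-chain. If $\mu'$ is $\preceq$-reachable from $\mu$ and $T$ is continuous at both, then $T(\mu')\le T(\mu)$.*

## 4. The Limits of Truthful Evaluation

### 4.1. Risk Aversion in Multi-Class Classification

**Theorem 1.** *Let $C\ge2$.*

*(a) Every $\mu'\in\mathcal M_q$ is $\preceq_{\rm icx}$-reachable from every $\mu\in\mathcal M_q$.*

*(b) A risk-averse truthful metric has the same value at all points of $\mathcal M_q$ where it is continuous.*

*(c) A continuous risk-averse metric is truthful if and only if every calibrated classifier attains its minimum over all problems and classifiers.*

Part (a) involves no metric. It gives a chain from a nearly perfect classifier to a nearly uninformative one. No change of model along this chain raises FI at any target, and no recalibration raises the expected cost of any decision problem. Thus, even without continuity, a risk-averse truthful metric rates some nearly useless classifier at least as well as some nearly perfect one.

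The mechanism is as follows. Contracting all probabilities shrinks the positive errors, but it also shrinks the margins of correctly ranked pairs. This loss can be repaid using a rare group of cases from which a class is absent. Lowering that class's score on the group, relative to all other cases, widens margins and creates no errors for that score. The combined change improves the error law strictly, so it still helps after the problem is made slightly less informative. Recalibration then restores the rare group's score, and the step can be repeated.

**Corollary 1.** *For every $C\ge2$, every $q$ and every $\tau\in(-1,1)$, the average of the KL-based FIs over all ordered class pairs is not truthful.*

### 4.2. Monotonicity in Binary Classification

We now drop risk aversion and also allow the probabilities to be rescaled. A *bounded scale* is a continuous function $\psi:[0,1]\to\mathbb R$ with a continuous, positive derivative on $(0,1)$. Examples are $u$, $\sqrt u$ and $\arcsin\sqrt u$. In the next theorem, metrics and orders refer to the error $\psi(p(x^-))-\psi(p(x^+))$. AUC does not depend on $\psi$.

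**Theorem 2.** *Let $C=2$ and let $\psi$ be a bounded scale.*

*(a) A law $\mu'$ is $\preceq_{\rm st}$-reachable from $\mu$ if and only if $\mathrm{AUC}(\mu')\ge\mathrm{AUC}(\mu)$.*

*(b) A continuous monotone metric $T$ is truthful if and only if there is a continuous nonincreasing $g:[\frac12,1]\to[-\infty,\infty]$ such that*

$$T(p)\ge g(\mathrm{AUC}(\bar p))\quad\text{for every }p,\text{ with equality when }p\text{ is calibrated.}$$

Anything such a metric adds to the AUC of the recalibrated classifier is therefore a penalty for miscalibration. Two calibrated classifiers with equal AUC receive equal values, however different the tails of their errors.

**Remark 1 (Both axioms are needed).** The mean $\mathbb E\varepsilon$ is risk-averse and continuous, but it is not a function of AUC on calibrated classifiers. For $q=1/2$, the metric

$$\operatorname{Var}\varepsilon+\tfrac12(1+\mathbb E\varepsilon)^2=2\min_{c\in\mathbb R}\mathbb E\,(y-p(x)-c)^2,\qquad y\in\{0,1\},$$

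is truthful and continuous. On calibrated classifiers it equals twice the Brier score, which is not a function of AUC either.

**Remark 2 (Zero probabilities).** The chains use posteriors that vanish on a small part of the population. For metrics that are weakly continuous in the error laws, excluding such problems changes nothing. Truthfulness for the posteriors $(1-r)\eta+rq$ passes to the limit as $r\downarrow0$.

## 5. What FI Retains and How to Repair It

### 5.1. Information in the Fragility Index

One might suspect that Theorem 2 holds because taking a difference of two scores discards too much information. For calibrated classifiers, it discards almost none.

**Proposition 1.** *Let $p$ and $\tilde p$ be calibrated binary classifiers with the same class proportion $q$.*

*(a) Suppose that $\mathrm{FI}(p;\tau)=\mathrm{FI}(\tilde p;\tau)\in(0,\infty)$ for all $\tau$ in a nonempty open interval. Then either $\tilde p$ has the law of $p$, or $q=1/2$ and $\tilde p$ has the law of $1-p$.*

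*(b) $\mathrm{FI}(p;0)\le1/4$.*

For $q\neq1/2$, these FI values therefore determine the ROC curve and the cost of every threshold policy. By part (b), a population value above $1/4$ proves miscalibration. In particular, $\max\{\mathrm{FI}(\cdot\,;0),1/4\}$ is a nonconstant metric of the kind permitted by Theorem 1(c).

### 5.2. Errors in Log-Odds

The chains exploit the finite distance between certainty and the other predictions. The log-odds scale makes this distance infinite. Define

$$\varepsilon^\circ_{i|j}(p)=\ln\frac{p_i(x^j)}{p_j(x^j)}-\ln\frac{p_i(x^i)}{p_j(x^i)},\qquad R_{ij}(p)=\mathbb E\,e^{\varepsilon^\circ_{i|j}(p)/2}.$$

Let $R(p)$ be the average of $R_{ij}(p)$ over $i\ne j$. If $p_y(x)=0$ with positive probability, set $R(p)=\infty$. Otherwise the errors are well defined in $[-\infty,\infty)$.

For bounded errors, $2\ln R_{ij}$ is the smallest target at which the index (1), applied to $\varepsilon^\circ_{i|j}$, is at most 2. Thus $R$ fixes the fragility and reports the attainable target.

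**Proposition 2.** *(a) The metric $R$ is risk-averse in the log-odds errors, continuous, and truthful for every $q$. It equals $0$ for the perfect classifier and $1$ for the uninformative one. If $\eta$ has positive entries, the minimizers of $R$ are exactly the classifiers $p_i\propto c_i\eta_i$ with constants $c_i>0$.*

*(b) Let $C=2$, $0<p<1$ and $R(p)<\infty$. A constant shift of the log-odds of $p$ gives a classifier $\tilde p$ with the following property. In every decision problem with finitely many actions and costs in $[0,c_{\max}]$, the expected cost of acting on $\tilde p$ exceeds the optimum by at most*

$$2c_{\max}\,[q(1-q)]^{1/4}\Big(\sqrt{R(p)}-\sqrt{R(\eta)}\Big)^{1/2}.$$

Part (b) covers the referral workflow of Cui et al. (2025) for all cost parameters at once.

## 6. Conclusion

When ranking errors are differences of probabilities, a continuous metric cannot be risk-averse, truthful and able to distinguish calibrated classifiers. With two classes, replacing risk aversion by monotonicity leaves only functions of AUC on calibrated classifiers. Changing the risk measure therefore cannot resolve the conflict, whereas measuring errors in log-odds does.

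We have not characterized monotone truthful metrics for three or more classes. Whether they reduce to the one-versus-all AUCs is a natural next question.

## Appendix. Mathematical Proof

### A.1. Proof of Lemma 1

By (2) and the order property, $T(\eta_k)\le T(p_k)\le T(\eta_{k-1})$ for each $k$. For the second claim, let the laws of the endpoints converge to $\mu$ and $\mu'$. ∎

### A.2. Proof of Theorem 1

Part (b) follows from (a) and Lemma 1, applied in both directions. For (c), a continuous, risk-averse and truthful $T$ is constant on $\mathcal M_q$ by (b), and (2) shows that this constant is its minimum. The converse holds because posteriors are calibrated. It remains to prove (a).

In the canonical problem of a finitely supported $\nu\in\mathcal M_q$, a class-$i$ point $z$ and a class-$j$ point $z'$ are drawn with probability

$$\frac{z_i\,z'_j\,\nu(z)\,\nu(z')}{q_iq_j}.\tag{3}$$

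The posterior's error on this pair is $\varepsilon=z'_i-z_i$. Put $H^{ij}_\nu(t)=\mathbb E(\varepsilon-t)_+$. For variables in $[-1,1]$, the increasing convex order is equivalent to the ordering of these functions for all $t\ge-1$ (Shaked and Shanthikumar 2007, Section 4.A).

**Step 1: The endpoints.** Approximate $\mu$ and $\mu'$ by finitely supported $\nu_0,\nu_1\in\mathcal M_q$ whose atoms have positive entries. To do so, take conditional means over a fine partition of $\Delta$ and shrink them slightly toward $q$. Let $\nu_*=\sum_iq_i\delta_{(\mathbf e_i+q)/2}$, so that $H_*=\min_{i\ne j}H^{ij}_{\nu_*}(0)>0$. Fix a small $\kappa\in(0,1/4)$.

Set $\alpha=\frac12\min_iq_i$. Let $a>0$ be the smallest of $\alpha$ and the first coordinates of the atoms of $\nu_0,\nu_1,\nu_*$. Define

$$t_0=\min\{\kappa^2H_*/2,\ a/8\},\qquad r=t_0/(2C).$$

We use the following auxiliary points:

- the vertex $\mathbf e_1$;
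- the point $c=(1-(C-1)r,\,r,\dots,r)$;
- if $C\ge3$, points $b^2,\dots,b^C$, where $b^i$ has first coordinate $a/2$, $i$-th coordinate $0$, and all other coordinates $(1-a/2)/(C-2)$.

Let $\omega_0$ be uniform on these points, with mean $m$. The point $w=(q-\alpha m)/(1-\alpha)$ lies in $\Delta$ and has all entries at least $\alpha$. Thus $\omega=\alpha\omega_0+(1-\alpha)\delta_w$ belongs to $\mathcal M_q$. Set

$$\mu_0=(1-3\kappa)\nu_0+\kappa(\nu_1+\nu_*+\omega),\qquad \mu_1=(1-3\kappa)\nu_1+\kappa(\nu_0+\nu_*+\omega).$$

These laws are within total variation $3\kappa$ of $\nu_0$ and $\nu_1$, so it suffices to join them by a chain.

The laws $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$, $\theta\in[0,1]$, share a finite support $Z$. Every point of $Z$ other than the $b^i$ has first coordinate at least $a$. The nonzero pair probabilities (3) under $\mu_\theta$ are at least some $\pi\in(0,1]$, uniformly in $\theta,i,j$. Since $\mu_\theta\ge\kappa\nu_*$,

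$$H^{ij}_{\mu_\theta}(0)\ge\kappa^2H_*\ge2t_0.\tag{4}$$

**Step 2: A distorted classifier.** Let $K=1/\pi$ and $K'=(K+1)/\pi$. Define $h:Z\to\mathbb R^C$ by

$$h(b^i)=K(\mathbf e_1-\mathbf e_i),\qquad h(\mathbf e_1)=K'(\mathbf e_1-\mathbf e_2),\qquad h=0\ \text{elsewhere}.$$

With $v=(1-(C-1)K',K',\dots,K')$, put

$$p(z)=(1-\lambda)z+\lambda\,(h(z)+v).$$

Choose $0<\lambda\le t_0/(2CK')$ small enough that $p$ is one-to-one on $Z$. Then $\lambda\le1/2$ and $\lambda K\le\lambda K'\le t_0/4$.

The entries of $p$ sum to one. For $i\ge2$ we have $h_i+v_i\ge0$, and $p_1\ge a/4-\lambda CK'\ge0$. Hence $p$ is a classifier. Its error on the pair $(z,z')$ is

$$\varepsilon'=(1-\lambda)\varepsilon+\lambda D,\qquad D=h_i(z')-h_i(z).$$

**Step 3: The distortion improves every class pair.** We claim that under every $\mu_\theta$ and for every $i\ne j$,

$$\mathbb E(\varepsilon'-t)_+\le(1-\lambda/2)\,H^{ij}_{\mu_\theta}(t)\qquad\text{for all }t\ge-1.\tag{5}$$

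First consider the sign of $D$ on pairs of positive probability.

- If $i\ge2$, then $z_i>0$, so $h_i(z)=0$. Since $h_i(z')\le0$, we get $D\le0$.
- If $i=1$, then $z'\ne\mathbf e_1$. Thus $D>0$ requires $z'$ to be one of the points $b^l$ and $h(z)=0$. In that case $D=K$ and $\varepsilon\le-a/2$, so $\varepsilon'\le-a/4+t_0/4\le-t_0$.

By convexity,

$$((1-\lambda)\varepsilon-t)_+\le(1-\lambda)(\varepsilon-t)_++\lambda(-t)_+.\tag{6}$$

Suppose $t\ge-t_0$. The two observations give $(\varepsilon'-t)_+\le((1-\lambda)\varepsilon-t)_+$ on every pair. For $t\ge0$, (5) follows directly from (6). For $-t_0\le t<0$, the last term of (6) is at most $\lambda t_0\le\frac\lambda2H^{ij}_{\mu_\theta}(t)$ by (4), and (5) follows again.

Now suppose $-1\le t<-t_0$. Select the pair shown below, which has probability at least $\pi$.

| Case | $(z,z')$ | $\varepsilon$ | $D$ |
|---|---|---|---|
| $i=1$ | $(\mathbf e_1,c)$ | $-(C-1)r$ | $-K'$ |
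| $i\ge2,\ C\ge3$ | $(c,b^i)$ | $-r$ | $-K$ |
| $i=2,\ C=2$ | $(c,\mathbf e_1)$ | $-r$ | $-K'$ |

On this pair $\varepsilon'\ge-t_0/2-t_0/4>t$, so the term $\lambda D$ lowers the positive part by exactly $\lambda|D|$. If $i\ge2$, the expected reduction is at least $\pi K\lambda=\lambda$, and no pair contributes an increase. If $i=1$, the reduction is at least $(K+1)\lambda$, and the increases total at most $K\lambda$. In both cases,

$$\mathbb E(\varepsilon'-t)_+\le\mathbb E((1-\lambda)\varepsilon-t)_+-\lambda\le(1-\lambda)H^{ij}_{\mu_\theta}(t),$$

where the last step uses (6) and $-t\le1$. This proves (5).

**Step 4: The chain.** Choose $n$ so large that increasing $\theta$ by $1/n$ multiplies each pair probability by at most $(1-\lambda/2)^{-1}$. Let $\eta_k$ be the posterior of the canonical problem of $\mu_{k/n}$, and let $p_k$ be the map $p$ used in that problem. By (5), $p_k\preceq_{\rm icx}\eta_{k-1}$. Since $p$ is one-to-one, $\bar p_k=\eta_k$. This chain runs from $\mu_0$ to $\mu_1$. ∎

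### A.3. Proof of Corollary 1

The function $k\mapsto k\ln\mathbb Ee^{\varepsilon/k}$ is strictly decreasing unless $\varepsilon$ is constant. So, unless $\varepsilon\equiv\tau$, it is strictly below $\tau$ for $k>\mathrm{FI}$ and strictly above $\tau$ for $0<k<\mathrm{FI}$. For fixed $k$ it is continuous in $\mu$. Hence the averaged FI is continuous, with values in $[0,\infty]$, wherever no error is identically $\tau$.

Two such points are the perfect classifier and the Dirichlet law with parameter $q$. At the first, every error equals $-1$ and FI is zero. At the second, every error exceeds $\tau$ with positive probability, so FI is positive. By Theorem 1(b), the metric is not truthful. ∎

### A.4. Proof of Theorem 2

Normalize $\psi(0)=0$ and $\psi(1)=1$. Represent a law in $\mathcal M_q$ by its quantile function $Q$. In *problem $Q$*, the feature $z$ is uniform on $[0,1]$ and the posterior is $Q(z)$. The draws $z^+$ and $z^-$ from the two classes have densities $Q/q$ and $(1-Q)/(1-q)$. Both densities are constant on any interval where $Q$ is constant, so ties split evenly and

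$$\mathrm{AUC}(Q)=\mathbb P(z^-<z^+)=\frac{\int_0^1zQ(z)\,dz-q^2/2}{q(1-q)}.\tag{7}$$

Thus AUC is affine in $Q$. It is continuous, because weak convergence in $\mathcal M_q$ is $L^1$ convergence of quantile functions. It is at least $1/2$, with equality only for $Q\equiv q$. Lemma 1, applied to $1-\mathrm{AUC}$, gives the "only if" direction of (a).

**Step 1: Regular endpoints.** Suppose $\mathrm{AUC}(\mu')\ge\mathrm{AUC}(\mu)$. If both equal $1/2$, then $\mu=\mu'$ and the trivial chain suffices. Otherwise, shrinking $\mu$ slightly toward $q$ makes the inequality strict.

Call a quantile function with integral $q$ *$\kappa$-regular* if it vanishes on $[0,\kappa]$, is bi-Lipschitz on $[\kappa,1]$, and is less than $1$ at $z=1$. Any $Q$ can be approximated in $L^1$ by a $0$-regular function $\tilde Q$. First shrink $Q$ toward $q$. Then approximate it by a strictly increasing piecewise linear function that starts at $0$ and stays bounded away from $1$, and rescale to restore the integral. For small $\kappa>0$, the function

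$$z\mapsto\frac1{1-\kappa}\,\tilde Q\Big(\frac{(z-\kappa)_+}{1-\kappa}\Big)$$

is $\kappa$-regular and close to $\tilde Q$.

It therefore suffices to construct a chain from $Q_0$ to $Q_1$ when both are $\kappa$-regular for the same $\kappa>0$ and

$$\gamma=\mathrm{AUC}(Q_1)-\mathrm{AUC}(Q_0)>0.$$

**Step 2: Constants.** Let $Q_\theta=(1-\theta)Q_0+\theta Q_1$ and $s_\theta=\psi\circ Q_\theta$. There are $L\ge1$ and $b<1$ such that every $Q_\theta$ has slopes in $[1/L,L]$ on $[\kappa,1]$ and satisfies $Q_\theta\le b$.

Let $\mathbb P_\theta$ be the law of $(z^+,z^-)$ in problem $Q_\theta$. We have $|Q_1-Q_0|\le L^2Q_\theta$ and $|Q_1-Q_0|\le(1-Q_\theta)/(1-b)$. Hence there is $A>0$ such that, for every event $E$ and all $0\le\theta\le\theta+\beta\le1$,

$$|\mathbb P_{\theta+\beta}(E)-\mathbb P_\theta(E)|\le A\beta\,\mathbb P_\theta(E).\tag{8}$$

Write $U=s_\theta(z^+)$, $V=s_\theta(z^-)$ and $\varepsilon=V-U$. Almost surely $0<U<s_\theta(1)$, and $\mathbb P_\theta(V=0)\ge\kappa$. For every $r>0$, both $U$ and $V$ have $\mathbb P_\theta$-densities on $[r,s_\theta(1)]$ that are bounded above and away from zero, uniformly in $\theta$.

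Choose the following constants in order. None depends on $\theta$.

1. Choose $t_0\in(0,\psi(q))$ with $A\,\mathbb P_\theta(|\varepsilon|\le t_0)\le\gamma/2$. This is possible because $\psi^{-1}$ is uniformly continuous and $Q_\theta(z^+)$ has density at most $L/q$.
2. Let $d>0$ and $D$ be lower and upper bounds for the densities of $U$ and $V$ on $[t_0/2,s_\theta(1)]$. Put $\Lambda=2A/(dt_0)$.
3. Put $t_1=\min\{t_0,\gamma/(8D\Lambda)\}$, and let $d_1>0$ bound the density of $U$ from below on $[t_1/2,s_\theta(1)]$.
4. Put $K=1+(2D+A/\Lambda)/(\kappa d_1)$.
5. Put $\beta=1/n$ and $\lambda=\Lambda\beta$, with $n$ so large that $A\beta\le1$, $\lambda\le1/2$ and $K\lambda\le\min\{t_1/2,\,1-\psi(b)\}$.

**Step 3: A distorted classifier.** Define $p^\theta$ by

$$\psi(p^\theta(z))=s_\theta(z)-\lambda\,(s_\theta(z)-t_0/2)_++K\lambda\,\mathbf 1\{z>\kappa\}.$$

The right side lies in $[0,1]$. It is zero on $[0,\kappa]$, and positive and strictly increasing on $(\kappa,1]$. Therefore the recalibration of $p^\theta$ in problem $Q_{\theta+\beta}$ is $Q_{\theta+\beta}$.

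The error $\varepsilon'$ of $p^\theta$ has three properties:

- (i) If $\varepsilon\ge0$, then $\varepsilon'\le\varepsilon$. If $\varepsilon>t_0$, then $\varepsilon'\le\varepsilon-\lambda t_0/2$.
- (ii) If $\varepsilon<0$, then $\varepsilon'\le(1-\lambda)\varepsilon$. Moreover, $\varepsilon'\le\varepsilon$ unless $U>t_0/2$.
- (iii) If $V=0$, then $\varepsilon'\le\varepsilon-(K-1)\lambda$.

It remains to show that

$$\mathbb P_{\theta+\beta}(\varepsilon'>t)\le\mathbb P_\theta(\varepsilon>t)\qquad\text{for all }t.\tag{9}$$

Taking $\theta=0,\beta,\dots,1-\beta$ then gives the required chain.

**Step 4: Proof of (9).** Almost surely, $\varepsilon>0$ holds exactly when $z^->z^+$. By (7), $\mathbb P_{\theta+\beta}(\varepsilon>0)=\mathbb P_\theta(\varepsilon>0)-\beta\gamma$. Applying (8) to the event that $\varepsilon$ lies between $0$ and $t$ gives

$$\mathbb P_{\theta+\beta}(\varepsilon>t)\le\mathbb P_\theta(\varepsilon>t)-\beta\gamma/2\qquad\text{for }|t|\le t_0.\tag{10}$$

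For $t<0$, let $B_t=\{\varepsilon\le t<\varepsilon'\}$. By (ii), on this event $U>t_0/2$ and $V+|t|\le U<V+|t|/(1-\lambda)$. Conditioning on $V$ yields

$$\mathbb P_\theta(B_t)\le2D\lambda|t|.\tag{11}$$

*Case $t\ge t_0$.* By (i) and (ii), $\varepsilon'>t$ implies $\varepsilon>t+\lambda t_0/2$. The hazard rate of $V$ is at least $d$ on $[t_0,s_\theta(1))$. Conditioning on $U$ and using (8),

$$\mathbb P_{\theta+\beta}(\varepsilon'>t)\le e^{A\beta}e^{-d\lambda t_0/2}\,\mathbb P_\theta(\varepsilon>t)=\mathbb P_\theta(\varepsilon>t).$$

*Case $0\le t<t_0$.* Here $\varepsilon'>t$ implies $\varepsilon>t$, so (10) applies.

*Case $-t_1\le t<0$.* By (8) and (11), $\mathbb P_{\theta+\beta}(B_t)\le4D\Lambda\beta t_1\le\beta\gamma/2$. Adding this bound to (10) gives (9).

*Case $t<-t_1$.* If $|t|\ge s_\theta(1)$, the right side of (9) equals $1$. Otherwise, by (iii), we have $\varepsilon'\le t<\varepsilon$ on the event

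$$\{V=0,\ \ |t|-(K-1)\lambda\le U<|t|\}.$$

The interval for $U$ lies in $[t_1/2,s_\theta(1)]$, so this event has $\mathbb P_\theta$-probability at least $\kappa d_1(K-1)\lambda=2D\lambda+A\beta$. Together with (8) and (11), this gives

$$\mathbb P_{\theta+\beta}(\varepsilon'>t)\le A\beta+\mathbb P_\theta(\varepsilon>t)+2D\lambda-(2D\lambda+A\beta)=\mathbb P_\theta(\varepsilon>t).$$

This proves (9) and completes part (a).

**Step 5: Part (b).** Let $T$ be continuous, monotone and truthful. By (a) and Lemma 1, $T(\mu)=g(\mathrm{AUC}(\mu))$ for a nonincreasing $g$. Along the segment of quantile functions from the uninformative classifier to the perfect one, AUC increases linearly from $1/2$ to $1$. Hence $g$ is defined and continuous on $[1/2,1]$. The stated inequality is (2).

Conversely, suppose such a $g$ exists. Since the posterior maximizes AUC,

$$T(\eta)=g(\mathrm{AUC}(\eta))\le g(\mathrm{AUC}(\bar p))\le T(p).\qquad∎$$

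### A.5. Proof of Proposition 1

**(a)** Let $m(s)=\mathbb Ee^{s\varepsilon(p)}$, and mark the corresponding objects for $\tilde p$ with tildes. If both indices equal $k\in(0,\infty)$ at target $\tau$, then $m(1/k)=\tilde m(1/k)=e^{\tau/k}$. Distinct targets give distinct values of $k$. The entire functions $m$ and $\tilde m$ thus agree at uncountably many points and are identical.

Define

$$M(s)=\mathbb Ee^{sp(x)},\qquad a=M'/M,\qquad b(s)=1-a(-s),\qquad N(s)=M(s)M(-s).$$

Calibration gives $q(1-q)m(s)=(M(s)-M'(s))\,M'(-s)$. Therefore

$$q(1-q)\,m(s)=N(1-a)(1-b),\qquad q(1-q)\,m(-s)=Nab.$$

Subtracting the first identity from the second yields

$$q(1-q)\,[m(-s)-m(s)]=N(a+b-1)=N'.$$

Since $N(0)=1$, the function $m$ determines $N$, and then both $a+b$ and $ab$. It follows that $(\tilde a-a)(\tilde a-b)=0$ on $\mathbb R$. Both factors are real analytic, so one vanishes identically.

If $\tilde a=a$, then $\tilde M=M$. If $\tilde a=b$, then $\tilde M(s)=e^sM(-s)$, which is the moment generating function of $1-p$. Comparing means in that case forces $q=1/2$.

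**(b)** Let $S$ and $S'$ be independent copies of $p(x)$. Then

$$q(1-q)\,(\mathbb Ee^{4\varepsilon}-1)=\mathbb E\big[S(1-S')(e^{4(S'-S)}-1)\big].$$

For values $u>v$ and $t=4(u-v)$, the two orderings together contribute

$$(e^t-1)\,\big[v(1-u)-e^{-t}u(1-v)\big].$$

This is nonpositive because $\ln\frac u{1-u}$ has derivative at least $4$. Hence $k=1/4$ is feasible in (1) at $\tau=0$. ∎

### A.6. Proof of Proposition 2

**(a)** Risk aversion holds because $e^{t/2}$ is increasing and convex. If $p_y(x)>0$ almost surely, independence and the Cauchy–Schwarz inequality give

$$q_iq_jR_{ij}(p)=\mathbb E\big[\eta_j\sqrt{p_i/p_j}\big]\;\mathbb E\big[\eta_i\sqrt{p_j/p_i}\big]\ge\big(\mathbb E\sqrt{\eta_i\eta_j}\big)^2=q_iq_jR_{ij}(\eta).$$

Here a product with a zero factor is read as zero. This proves truthfulness. The formula for $R_{ij}(\eta)$ gives continuity and the two stated values. When $\eta$ has positive entries, equality for all pairs holds exactly when each $p_i/p_j$ is a constant multiple of $\eta_i/\eta_j$.

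**(b)** Choose the shift that minimizes

$$\mathbb E\Big[\eta\sqrt{(1-\tilde p)/\tilde p}+(1-\eta)\sqrt{\tilde p/(1-\tilde p)}\Big].$$

A shift multiplies the two terms by reciprocal constants, so the minimum is $2\sqrt{q(1-q)R(p)}$. The integrand exceeds $2\sqrt{\eta(1-\eta)}$ by

$$\frac{(\eta-\tilde p)^2}{\big(\sqrt{\eta(1-\tilde p)}+\sqrt{(1-\eta)\tilde p}\big)^2\sqrt{\tilde p(1-\tilde p)}}\ \ge\ 2(\eta-\tilde p)^2.$$

Taking expectations gives

$$\mathbb E(\eta-\tilde p)^2\le\sqrt{q(1-q)}\,\Big(\sqrt{R(p)}-\sqrt{R(\eta)}\Big).$$

The difference between the expected costs of two actions is affine in the probability, with slope at most $2c_{\max}$ in absolute value. Acting on $\tilde p$ therefore loses at most $2c_{\max}\mathbb E|\eta-\tilde p|$. Jensen's inequality completes the proof. ∎

## References

Agarwal S (2014) Surrogate regret bounds for bipartite ranking via strongly proper losses. *J. Machine Learning Res.* 15:1653–1674.

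Aumann RJ, Serrano R (2008) An economic index of riskiness. *J. Political Econom.* 116(5):810–836.

Ben-Tal A, Teboulle M (2007) An old-new concept of convex risk measures: The optimized certainty equivalent. *Math. Finance* 17(3):449–476.

Byrne S (2016) A note on the use of empirical AUC for evaluating probabilistic forecasts. *Electronic J. Statist.* 10(1):380–393.

Clémençon S, Lugosi G, Vayatis N (2008) Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36(2):844–874.

Cui Z, Long DZ, Qi J, Yang C, Zhan R (2025) Fragility-aware classification for risk characterization and robust learning. arXiv:2502.13024.

Freund Y, Iyer R, Schapire RE, Singer Y (2003) An efficient boosting algorithm for combining preferences. *J. Machine Learning Res.* 4:933–969.

Gneiting T, Raftery AE (2007) Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* 102(477):359–378.

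Long DZ, Sim M, Zhou M (2023) Robust satisficing. *Oper. Res.* 71(1):61–82.

McDonald JN (2004) Phase retrieval and magnitude retrieval of entire functions. *J. Fourier Anal. Appl.* 10(3):259–267.

Menon AK, Williamson RC (2016) Bipartite ranking: A risk-theoretic perspective. *J. Machine Learning Res.* 17(195):1–102.

Norton M, Uryasev S (2019) Maximization of AUC and buffered AUC in binary classification. *Math. Programming* 174:575–612.

Prati RC, Johari F (2026) Discrimination, calibration, and ranking: A unified matrix framework. arXiv:2611.02215.

Rudin C, Schapire RE (2009) Margin-based ranking and an equivalence between AdaBoost and RankBoost. *J. Machine Learning Res.* 10:2193–2232.

Shaked M, Shanthikumar JG (2007) *Stochastic Orders* (Springer, New York).

Uematsu K, Lee Y (2017) On theoretically optimal ranking functions in bipartite ranking. *J. Amer. Statist. Assoc.* 112(519):1311–1322.

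Winkler RL, Murphy AH (1970) Nonlinear utility and the probability score. *J. Appl. Meteorology* 9(1):143–148.

Yang C, et al. (2023) Fragility index: A new approach for binary classification. *Proc. 29th ACM SIGKDD Conf. Knowledge Discovery and Data Mining.*
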